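\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{Max-semistable extreme value laws for strongly regular, orientation-reversing H\'enon maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies extremes of smooth observables on H\'enon attractors. The map is orientation reversing with small Jacobian, and its parameters belong to the positive measure set of strongly regular parameters near the Chebyshev map. The main result is that, for almost every linear perturbation of any $C^2$ observable, the partial maxima under the SRB measure satisfy a max-semistable law with extremal index one. The periodic component of this law is not constant, so that no generalized extreme value limit exists. The tail index is an explicit function of the eigenvalues of the fixed point, and it differs from the value that has been conjectured in terms of the dimension of the SRB measure.
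\end{abstract}

\section{Introduction}

Let $f$ be a map preserving a probability measure $\mu$, and let $\phi$ be a real-valued observable. The variables $X_k=\phi\circ f^k$ form a stationary sequence, and one can ask whether $M_n=\max\{X_0,\dots,X_{n-1}\}$ satisfies a limit law
\[
\lim_{n\to\infty}\mu\big(c_n(M_{k_n}-d_n)\leq x\big)=G(x).
\]
For independent variables and $k_n=n$ a nondegenerate limit is a \emph{max-stable}, or generalized extreme value, distribution \cite{Resnick}. If its right endpoint is finite, then it has the type of $\exp\{-(-x)^\alpha\}$, and $\xi=-1/\alpha$ is called the tail index. Geometrically growing sequences $k_n$ lead to the wider class of \emph{max-semistable} distributions \cite{Megyesi}, which includes
\begin{equation}
\label{eq:semistable}
G(x)=\exp\{-(-x)^{\alpha}\nu(\log(-x))\},\qquad x<0,
\end{equation}
with $\nu$ positive and periodic.

A smooth observable, such as a coordinate or an energy, typically takes its largest value on the outer edge of a strange attractor. For such observables Holland, Vitolo, Rabassa, Sterk, and Broer \cite{HVRSB} conjectured a max-stable law with
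\begin{equation}
\label{eq:conjecture}
\alpha=\tfrac12 d_u+d_s,
\end{equation}
where $d_u$ and $d_s$ are the unstable and stable dimensions. Assuming regular variation, Lucarini, Faranda, Wouters, and Kuna \cite{LFWK} derived the same formula heuristically, with the partial dimensions of the invariant measure; see also \cite{book}. Both papers use the H\'enon map as a numerical test case.

Sterk \cite{Sterk} proved a law of the form \eqref{eq:semistable} for autoregressive processes with Cantor-like marginals, and suggested that a failure of regular variation could be the reason why numerical estimates of the tail index oscillate. Further max-semistable laws are known for autoregressive processes related to Bernoulli convolutions \cite{KS} and for interval maps \cite{HS}. For H\'enon attractors there are Poisson laws for visits to balls with typical centres \cite{CC}, but these give no information about the edge of the attractor.

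In this paper we determine the extreme value law for the H\'enon map
\begin{equation}
\label{eq:henon}
f(x,y)=(x^2+a+y,\;bx).
\end{equation}
We assume throughout that $a+2>0$ is sufficiently small and that $b>0$ is sufficiently small in terms of $a$. Then $f$ reverses orientation, as does H\'enon's original map. It has a fixed point $A\approx(-1,0)$ with eigenvalues $-\lambda\approx-2$ and $\sigma=b/\lambda$, and we write $\Lambda=\overline{W^u(A)}$.

From Section~\ref{sec:marginal} onwards we also assume that $f$ is \emph{strongly regular} in the sense of Berger \cite{Berger1,Berger2}, whose theory is a combinatorial counterpart of \cite{BC,BY}. Such a map has a unique physical, ergodic SRB measure $\mu$. Moreover, given $\varepsilon>0$, for $a_0>-2$ close enough to $-2$ and every sufficiently small $b>0$, the parameters $a\in[-2,a_0]$ satisfying our assumptions have relative Lebesgue measure at least $1-\varepsilon$. See \cite[Theorem 0.1 and the paragraph following it]{Berger2} for both facts.

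Let $\phi_0\in C^2(\mathbb{R}^2)$ be arbitrary, for instance $\phi_0=0$. The main result, Theorem~\ref{thm:main}, shows that for Lebesgue almost every $(w_1,w_2)$ the observable $\phi=\phi_0+w_1x+w_2y$ satisfies a law of the form \eqref{eq:semistable} with
\begin{equation}
\label{eq:alpha}
\alpha=\frac12+\frac{\log\lambda}{\log(1/\sigma)}.
\end{equation}
Up to a factor and a phase, the function $\nu$ does not depend on the observable. It is not constant, and no linear normalization of the full sequence $M_n$ has a nondegenerate limit. In addition, $\alpha$ is strictly larger than the value \eqref{eq:conjecture} computed from the partial dimensions of $\mu$. Hence, for these maps and observables both the max-stability and the formula proposed in \cite{LFWK} fail, and the oscillations anticipated in \cite{Sterk} do occur.

The main difficulty is that $f$ is not uniformly hyperbolic. Folds of the attractor can come close to the point where $\phi$ is maximal, and they concentrate mass. We show that strong regularity limits the time that a fold can spend near $A$, so that the folds are negligible at almost every point of $W^u(A)$. The passage from the marginal distribution to the law of the maxima needs only the ergodic theorem, and no rate of mixing.

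\section{The location of the maximum}

The aim of this section is to show that a typical observable attains its maximum over $\Lambda$ on $W^u(A)$. The link between accessible points and saddles is a classical theme \cite{AY}, and regions bounded by stable and unstable arcs already appear in \cite{BC}.

Let $P(x)=x^2+a$ and let $r$ be its positive fixed point, so that $|a|<r<2$. With $r'=(|a|+r)/2$ the rectangle $Q=[-r',r']\times[-2b,2b]$ is mapped into its interior, and thus contains $\Lambda$. Since $|\det Df|=b<1$, the compact invariant set $\Lambda$ has zero area.

Put $\theta=1/|\log b|$. The manifold $W^s(A)$ contains an arc close to the parabola $x^2+y=1$. Together with the lines $y=\pm2\theta$ this arc bounds a box $Y$ close to $[-1,1]\times\{0\}$. The left side $\ell$ of $Y$ contains $A$, and both the left and the right side are mapped into $\ell$. The rest of $Y$ is mapped to the left of $\ell$, whereas $Q\setminus Y$ is mapped to the right of $\ell$. On the part of $Q$ to the right of $Y$ each iterate decreases $x$ by a definite amount. Therefore every orbit in $Q$ enters $Y$ within a bounded number of steps.

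\begin{lemma}
\label{lemma:leaves}
The set $\Lambda\cap\{|x|\leq1.1\}$ lies between two disjoint graphs contained in $W^u(A)$, of which the lower one passes through $A$. In particular, $\Lambda\cap Y$ is contained in a closed topological rectangle $D$ bounded by two arcs of $W^u(A)$ and two arcs of $W^s(A)$.
\end{lemma}

\begin{proof}
Write a backward orbit in $\Lambda$ as $(x_{-j},bx_{-j-1})$, $j\geq0$. Then $|x_{-j}|<2$ and
\[
x_{-1}^2=x_0-a-bx_{-2}.
\]
The map $x\mapsto-\sqrt{x-a}$ sends $I=[-1.99,1.9]$ into its interior, and its orbits converge to an attracting fixed point. For small $b$ the graph transform thus gives an arc $y=-bg(x)$, $x\in I$, of $W^u(A)$ through $A$. The image of this arc contains a graph $y=b\tilde g(x)$, $|x|\leq1.1$. Both $g$ and $\tilde g$ are $C^1$-close to $\sqrt{x-a}$, and
\[
g(x)^2=x-a+bg(-g(x)),\qquad \tilde g(x)^2=x-a+bg(\tilde g(x)).
\]

Let $\Delta\geq0$ be the supremum of $\delta=-g(x_0)-x_{-1}$ over the points of $\Lambda$ with $x_0\in I$. At a point with $\delta>0$ we have $x_{-1}\in I$, and so $-x_{-2}\leq\Delta+g(x_{-1})$. This gives
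\[
\delta/10\leq x_{-1}^2-g(x_0)^2=b\big({-x_{-2}}-g(-g(x_0))\big)\leq b\Delta+Cb\delta.
\]
Hence $\Delta\leq20b\Delta$, so that $\Delta=0$.

Next, suppose that $|x_0|\leq1.1$ and $\delta'=x_{-1}-\tilde g(x_0)>0$. Again $x_{-1}\in I$, and $\Delta=0$ gives
\[
\delta'\leq x_{-1}^2-\tilde g(x_0)^2\leq b\big(g(x_{-1})-g(\tilde g(x_0))\big)\leq Cb\delta',
\]
which is impossible.
\end{proof}

\begin{lemma}
\label{lemma:accessible}
If $z\in\Lambda$ lies on the boundary of an open disc that is disjoint from $\Lambda$, then $z\in W^u(A)$.
\end{lemma}

\begin{proof}
Suppose that $z\notin W^u(A)$. By shrinking the disc $B$ we may assume that $A\notin\overline B$. The backward orbit of $z$ visits $Y$ infinitely often, so $z\in f^j(D)$ for arbitrarily large $j$. The unstable sides of $f^j(D)$ lie in $W^u(A)$ and thus avoid $B\cup\{z\}$. For large $j$ so do the stable sides, since they converge to $A$. The connected set $B\cup\{z\}$ is then contained in $f^j(D)$. This is impossible because the area of $f^j(D)$ tends to zero.
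\end{proof}

\begin{definition}
Let $\cG\subset W^u(A)$. A function $\phi\in C^2(\mathbb{R}^2)$ is \emph{$\cG$-admissible} if it attains $\phi^*=\max_\Lambda\phi$ at a single point $z^*$ of $\Lambda$, this point belongs to $\cG$, the gradient $\nabla\phi(z^*)$ is nonzero, and the second derivative of $\phi$ along $W^u(A)$ at $z^*$ is nonzero.
\end{definition}

\begin{proposition}
\label{prop:generic}
Assume that $W^u(A)\setminus\cG$ has zero length. For every $\phi_0\in C^2(\mathbb{R}^2)$ and Lebesgue almost every $w\in\mathbb{R}^2$ the function $\phi(z)=\phi_0(z)+\langle w,z\rangle$ is $\cG$-admissible.
\end{proposition}

\begin{proof}
The function $w\mapsto\max_\Lambda\phi$ is convex, and every maximizer is a subgradient of it. Hence the maximizer $z^*$ is unique for almost every $w$. If $\nabla\phi(z^*)=0$, then $w\in-\nabla\phi_0(\Lambda)$, which is a null set. Otherwise $\{\phi>\phi^*\}$ contains an open disc with $z^*$ on its boundary, and Lemma~\ref{lemma:accessible} gives $z^*\in W^u(A)$.

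Let $\Gamma(s)$ parametrize $W^u(A)$ by arc length, with unit normal $N(s)$. If $z^*=\Gamma(s)$, then $\nabla\phi(z^*)=\tau N(s)$ for some $\tau$, that is,
\[
w=\Psi(s,\tau):=\tau N(s)-\nabla\phi_0(\Gamma(s)).
\]
The map $\Psi$ is $C^1$, so it sends $\Gamma^{-1}(W^u(A)\setminus\cG)\times\mathbb{R}$ to a null set. Finally,
\[
|\det D\Psi|=|\tau\langle N,\Gamma''\rangle+D^2\phi_0(\Gamma',\Gamma')|=|(\phi\circ\Gamma)''(s)|,
\]
and by Sard's theorem almost every $w$ is a regular value of $\Psi$.
\end{proof}

\section{The marginal distribution}
\label{sec:marginal}

In this section we derive the upper tail of the distribution of $\phi$ under $\mu$. We start from a description of $\mu$ in terms of curves that cross $Y$.

A \emph{flat stretched curve} is a graph in $Y$ which joins the left side to the right side and has $C^{1+\mathrm{Lip}}$ norm at most $\theta$. We parametrize such a curve by $\omega\in[0,1]$, where $d\omega$ is proportional to $dx/\sqrt{4-x^2}$ and $\omega=0$ on $\ell$. Let $Y_-$ be the sub-box of $Y$ adjacent to $\ell$ that returns to $Y$ after two iterates. It is close to $[-1,2\cos(7\pi/12)]\times\{0\}$. Put
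\[
O=\{(x,y):|x+1|<1/10\},\qquad \chi=\tfrac16\log2,
\]
and observe that $O\cap Y\subset Y_-$. The following result is proved in Appendix~\ref{sec:appendix}.

\begin{proposition}
\label{prop:model}
There exists an ergodic stationary sequence $(Z_k,S_k,\rho_k,R_k,e_k)_{k\in\mathbb{Z}}$, in which $S_k\subset\Lambda$ is a flat stretched curve, $Z_k\in S_k$, $\rho_k$ is a continuous probability density on $[0,1]$, $R_k\geq2$ is an integer, and $e_k\in\{0,1\}$, with the following properties. Here $\cF_k$ is generated by $(S_j,\rho_j,R_j,e_j)_{j\leq k}$, and $C$ is an absolute constant.
\begin{enumerate}[(i)]
\item $Z_k=f^{R_k}(Z_{k-1})$, and given $\cF_k$ the point $Z_k$ has distribution $\rho_k\,d\omega$ on $S_k$.
\item $f^{-R_k}(S_k)\subset S_{k-1}$, and $\|Df^{-j}v\|\leq e^{-\chi j}\|v\|$ for all $v$ tangent to $S_k$ and all $j\geq0$.
\item $e_k=0$ if and only if $Z_{k-1}\in Y_-$, and in that case $R_k=2$.
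\item At most $R_k/10+C$ consecutive points of the orbit $Z_{k-1},f(Z_{k-1}),\dots,Z_k$ lie in $O$.
\item $\E\big[\|\rho_0\|_\infty2^{2R_0/15}\big]\leq C$ and $\prob(e_0=1,\ \min\rho_0\geq1/2)\geq1/4$.
\item With $\bar R=\E R_0$, every Borel set $B$ satisfies
\[
\bar R\,\mu(B)=\prob(Z_0\in B)+\mu'(B),
\quad\text{where}\quad
\mu'(B)=\E\sum_{0<j<R_1}1_B(f^j(Z_0)).
\]
\end{enumerate}
\end{proposition}

In the remainder of this section and in the next one, constants may depend on $f$ and $\phi$. Write
\[
F=f^2,\qquad q=\lambda^{-2},\qquad\beta=\sigma^2,\qquad h=q\sqrt\beta=\beta^\alpha.
\]
A saddle of a planar $C^2$ diffeomorphism can be linearized by a $C^1$ change of coordinates \cite{Hartman}. Pulling back by an iterate of $F$ extends these coordinates to a neighbourhood of $\ell$. After rescaling we obtain
\[
F(u,v)=(u/q,\beta v)\quad\text{on}\quad V=[-1,1]\times[v_-,1],
\]
where $v_-<0$, the arc $\{0\}\times[v_-,1]$ of $\ell$ extends slightly beyond $\ell\cap Q$ at both ends, and $V$ is as thin as we like. For thin $V$ and a suitable choice of signs we have
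\begin{equation}
\label{eq:V}
\begin{gathered}
V\cup f(V)\subset O,\qquad V\cap Y=V\cap\{u\geq0\},\\
V\cap\Lambda\subset\{v\geq0\},\qquad Y_-\cap Q\cap F^{-1}(V)\subset V.
\end{gathered}
\end{equation}
The third property follows from Lemma~\ref{lemma:leaves}, and the fourth from $Y_-\cap F^{-1}(\ell)=\ell$. Flat stretched curves are uniformly transverse to $\ell$. Hence $u$ is a coordinate on their intersections with $V$, and $d\omega/du$ is positive, continuous, and uniformly bounded.

The measure $\mu'$ contains the contribution of the folds. We first show that it is negligible.

\begin{lemma}
\label{lemma:folds}
For Lebesgue almost every $u^*\in(q,1)$ we have
\begin{equation}
\label{eq:typical}
\lim_{n\to\infty}h^{-n}\mu'\big(\{|u-u^*|\leq\beta^{n/2},\ 0\leq v\leq\beta^n\}\big)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $B_n=[q,1]\times[0,\beta^n]$, and suppose that $f^j(Z_0)\in B_n$ with $0<j<R_1$. Since $F^{-i}(B_n)\subset V$ for $0\leq i\leq n$, the orbit of $Z_0$ lies in $O$ at the times $j-2n,\dots,j$. If $j\leq2n$, then $Z_0\in O\cap Y\subset Y_-$, so that $R_1=2$ and $j=1$. This is impossible because $f(Y)\cap Y\subset\ell$. Hence $j>2n$, and property (iv) gives $R_1\geq20n-C$. By (v) and $\lambda\leq2.05$,
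\[
\mu'(B_n)\leq\E\big[R_1 1_{\{R_1\geq20n-C\}}\big]\leq Cn2^{-8n/3}\leq Cq^{5n/4}.
\]
Fubini's theorem now gives
\[
\int_q^1\sum_{n\geq1} h^{-n}\mu'\big(B_n\cap\{|u-u^*|\leq\beta^{n/2}\}\big)\,du^*
\leq\sum_{n\geq1}2q^{-n}\mu'(B_n)<\infty.
\]
The series under the integral thus converges for almost every $u^*$.
\end{proof}

The arc $(q,1]\times\{0\}$ is a fundamental domain for $f$ on $W^u(A)\setminus\{A\}$. Let $\cG$ be the union of the orbits of the points $(u^*,0)$, $q<u^*<1$, that satisfy \eqref{eq:typical}. Its complement in $W^u(A)$ has zero length, so Proposition~\ref{prop:generic} applies. From now on $\phi$ is $\cG$-admissible.

Replacing $\phi$ by $\phi\circ f^m$, $m\in\mathbb{Z}$, does not change the law of the process $(X_k)$. We may therefore assume that $z^*=(u^*,0)$ with $u^*$ as in \eqref{eq:typical}. Although the coordinates are only $C^1$, we have $\phi^*-\phi(u,0)\sim\kappa_1(u-u^*)^2$ with $\kappa_1>0$, and $\phi(u,0)-\phi(u,v)\sim\kappa_2v$ with $\kappa_2=-\partial_v\phi(z^*)\neq0$. The iterates of the upper graph in Lemma~\ref{lemma:leaves} contain points $(u^*,v)$ with arbitrarily small $v>0$, which forces $\kappa_2>0$. Hence
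\begin{equation}
\label{eq:local}
\phi^*-\phi(u,v)=(1+o(1))\big(\kappa_1(u-u^*)^2+\kappa_2v\big)
\quad\text{as }(u,v)\to z^*,\ v\geq0.
\end{equation}
In particular, for small $t>0$ we have
\begin{equation}
\label{eq:cap}
U_t:=\{z\in\Lambda:\phi(z)>\phi^*-t\}\subset\{|u-u^*|\leq C\sqrt t,\ 0\leq v\leq Ct\}.
\end{equation}
Applying \eqref{eq:typical} with $n$ shifted by a constant gives, for every $s>0$,
\begin{equation}
\label{eq:nofolds}
\mu'(U_{\beta^ns})=o(h^n).
\end{equation}

Next, we trace each visit of $(Z_k)$ to $U_t$ back to the last index $l$ with $e_l=1$. This index exists by (v) and ergodicity. Define
\begin{equation}
\label{eq:G}
G_l(t)=\bigcup_{k\geq0}\{e_l=1,\ e_{l+1}=\dots=e_{l+k}=0,\ Z_{l+k}\in U_t\}.
\end{equation}
For small $t$, property (iii) and \eqref{eq:V} show that the $k$-th event in this union occurs if and only if
\[
e_l=1,\qquad Z_l=(u,v)\in V,\qquad(q^{-k}u,\beta^kv)\in U_t.
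\]
Since $q<u^*<1$ the union is disjoint, and stationarity gives
\begin{equation}
\label{eq:transport}
\prob(Z_0\in U_t)=\prob(G_0(t)).
\end{equation}
If $e_l=1$, then $Z_{l-1}\notin O$. If in addition $Z_l=(u,v)\in V$ with $v\leq\beta^i$, then the $2i$ points preceding $Z_l$ on its orbit lie in $O$, and (iv) gives $2i\leq R_l/10+C$. Therefore, almost surely,
\begin{equation}
\label{eq:entry}
e_l=1\text{ and }Z_l=(u,v)\in V\quad\Rightarrow\quad v\geq C^{-1}\beta^{R_l/20}.
\end{equation}

Let $(0,v_l)$ be the left endpoint of $S_l$, and let $J_l$ be the value of $e_l\rho_l\,d\omega/du$ at this point. By (i) and continuity, $v_l$ satisfies the bound in \eqref{eq:entry} whenever $J_l>0$. For $s>0$ put
\[
H_l(s)=\frac{2J_l}{\sqrt{\kappa_1}}\sum_{i\in\mathbb{Z}}q^i\sqrt{(s-\kappa_2\beta^iv_l)_+},
\]
with $H_l(s)=0$ if $J_l=0$.

\begin{lemma}
\label{lemma:intensity}
For fixed $s>0$ we have
\[
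\lim_{n\to\infty}h^{-n}\prob(G_0(\beta^ns)\mid\cF_0)=H_0(s)
\]
almost surely and in $L^1$. For all $n$ beyond a deterministic bound, the terms of this sequence are at most the integrable variable $C_s\|\rho_0\|_\infty\lambda^{R_0/10}$. In \eqref{eq:G} only the values $k\geq n-R_0/20-C_s$ contribute, and the values $k>2n$ have total probability $o(h^n)$.
\end{lemma}

\begin{proof}
Write $k=n+i$. By \eqref{eq:cap} the $k$-th event confines the $u$-coordinate of $Z_0$ to an interval of length $C_sq^k\beta^{n/2}=C_sq^ih^n$. Its conditional probability is thus at most $C_s\|\rho_0\|_\infty q^ih^n$. The event also requires $\beta^iv\leq Cs$, which by \eqref{eq:entry} implies $i\geq-R_0/20-C_s$. Summing over $i$ gives the stated bounds. Integrability follows from (v), since $\lambda^{1/10}<2^{2/15}$.

Now fix $i$ and let $n\to\infty$. The relevant points of $S_0$ converge to $(0,v_0)$. By \eqref{eq:local} their $u$-coordinates form a set of measure
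\[
q^{n+i}\beta^{n/2}\Big(2\kappa_1^{-1/2}\sqrt{(s-\kappa_2\beta^iv_0)_+}+o(1)\Big),
\]
on which $e_0\rho_0\,d\omega/du$ converges to $J_0$. Dominated convergence, first for the sum over $i$ and then for the expectation, completes the proof.
\end{proof}

Consider the following measure on $(0,\infty)$, which does not depend on $\phi$:
\[
\eta=\frac1{\bar R}\E\bigg[J_0\sum_{i\in\mathbb{Z}}q^i\delta_{\beta^iv_0}\bigg].
\]

\begin{lemma}
\label{lemma:nu}
For $s>0$ we have
\[
2\int\sqrt{(s-v)_+}\,d\eta(v)=s^\alpha\nu(\log s),
\]
where $\nu$ is positive, continuous, nonconstant, and has period $|\log\beta|$.
\end{lemma}

\begin{proof}
By \eqref{eq:entry} and (v) we have $\eta((0,1])\leq C\E[\|\rho_0\|_\infty\lambda^{R_0/10}]<\infty$, and the second part of (v) shows that $\eta\neq0$. By construction $\eta(\beta B)=q\eta(B)$ for all Borel sets $B$. Hence the integral is finite, positive, and continuous in $s$, and it is multiplied by $q\sqrt\beta=\beta^\alpha$ when $s$ is replaced by $\beta s$.

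Suppose that $\nu$ is constant. Taking Laplace transforms shows that $\int e^{-pv}d\eta(v)$ is a multiple of $p^{1/2-\alpha}$. Then $\eta$ is a positive multiple of $v^{\alpha-3/2}dv$ and charges every interval. On the other hand, the invariance of $\Lambda$ shows that on $(0,1]$ the measure $\eta$ is carried by $\{v:(0,v)\in\Lambda\}$. This set omits a neighbourhood of $1$ because $(0,1)\notin Q$, which is a contradiction.
\end{proof}

\begin{proposition}
\label{prop:tail}
Let $K_\phi=\kappa_1^{-1/2}\kappa_2^{1/2-\alpha}$ and $s_\phi=-\log\kappa_2$. Then
\[
\mu(\phi>\phi^*-t)\sim\Theta(t):=K_\phi\,t^\alpha\nu(\log t+s_\phi)\quad\text{as }t\downarrow0.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lemma:nu} gives $\E H_0(s)=\bar R\,\Theta(s)$. Combining (vi), \eqref{eq:nofolds}, \eqref{eq:transport}, and Lemma~\ref{lemma:intensity} yields $h^{-n}\mu(U_{\beta^ns})\to\Theta(s)$. These functions of $s$ are monotone and the limit is continuous, so the convergence is uniform on $[\beta,1]$. The result follows from $\Theta(\beta^ns)=h^n\Theta(s)$.
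\end{proof}

\section{The extreme value law}

We now turn to the maxima of the process $X_k=\phi\circ f^k$ under the SRB measure.

\begin{theorem}
\label{thm:main}
Let $a+2>0$ be sufficiently small, let $b>0$ be sufficiently small in terms of $a$, and assume that the map \eqref{eq:henon} is strongly regular. Let $\alpha$ be given by \eqref{eq:alpha}. There exists a positive, continuous, nonconstant function $\nu$ with period $2|\log\sigma|$ such that the following holds.

For every $\phi_0\in C^2(\mathbb{R}^2)$ and almost every $w\in\mathbb{R}^2$ there are constants $K_\phi>0$ and $s_\phi\in\mathbb{R}$ for which the observable $\phi=\phi_0+\langle w,\cdot\,\rangle$, with $\phi^*=\max_\Lambda\phi$, satisfies
\begin{equation}
\label{eq:merge}
\lim_{N\to\infty}\sup_{t>0}\big|\mu(M_N\leq\phi^*-t)-\exp\{-NK_\phi t^\alpha\nu(\log t+s_\phi)\}\big|=0.
\end{equation}
In particular, with $k_n=\lfloor(\lambda^2/\sigma)^n\rfloor$ we have for all $x<0$ that
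\begin{equation}
\label{eq:law}
\lim_{n\to\infty}\mu\big(\sigma^{-2n}(M_{k_n}-\phi^*)\leq x\big)=\exp\{-K_\phi(-x)^\alpha\nu(\log(-x)+s_\phi)\}.
\end{equation}
There are no sequences $c_N>0$ and $d_N$ for which $c_N(M_N-d_N)$ converges to a nondegenerate distribution.
\end{theorem}

A comparison with Proposition~\ref{prop:tail} shows that the extremal index is one. Note that $\alpha=1/2+\log q/\log\beta$. The second term is the exponent found in \cite{Sterk}, and it arises by the same mechanism: each further iterate of $F$ near $A$ costs a factor $q$ in probability and reduces the distance to the edge by a factor $\beta$. The term $1/2$ comes from the quadratic tangency, as predicted in \cite{HVRSB}. In contrast with \cite{Sterk}, a passage near $A$ produces at most one exceedance of a high level.

The proof follows the principle that rare events obey a Poisson law when the sum of their conditional probabilities is nearly deterministic \cite{Freedman}. Fix a $\cG$-admissible observable, normalized as in Section~\ref{sec:marginal}, and fix $s>0$. Write
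\[
t=\beta^ns,\qquad G_l=G_l(t),\qquad H_l=H_l(s),\qquad\bar H=\E H_0=\bar R\,\Theta(s),\qquad p_n=n^2+2n.
\]
By Proposition~\ref{prop:model}(ii) the point $Z_j$ lies in a preimage of $S_{j+n^2}$ which is $\cF_{j+n^2}$-measurable and has length at most $Ce^{-2\chi n^2}$. Let $\tilde Z_j\in\Lambda$ be the midpoint of this arc. Define $\tilde G_l$ as in \eqref{eq:G}, but with $\tilde Z_{l+k}$ in place of $Z_{l+k}$ and with $k\leq2n$. Then $\tilde G_l\in\cF_{l+p_n}$.

\begin{lemma}
\label{lemma:short}
As $n\to\infty$ we have
\[
\prob(G_0\triangle\tilde G_0)=o(h^n)
\quad\text{and}\quad
\prob\bigg(\tilde G_0\cap\bigcup_{l=1}^{p_n}\tilde G_{-l}\bigg)=o(h^n).
\]
\end{lemma}

\begin{proof}
Let $0<\varepsilon<1$. For large $n$ we have $|\phi(\tilde Z_j)-\phi(Z_j)|<\varepsilon t$. Hence $\tilde G_0\subset G_0((1+\varepsilon)t)$, and $\tilde G_0$ contains the part of $G_0((1-\varepsilon)t)$ with $k\leq2n$. The first statement follows from Lemma~\ref{lemma:intensity} and the continuity of $\Theta$.

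Let $W_n\in\cF_0$ be the event that $R_j\geq n$ for some $-p_n\leq j\leq0$, or that $e_{-p_n},\dots,e_0$ contains $\lfloor n/2\rfloor$ consecutive zeros. If $e_1=\dots=e_m=0$, then $F^i(Z_0)\in Y_-$ for $0\leq i<m$, and so $Z_0$ lies within distance $Ce^{-2\chi m}$ of the left endpoint of $S_0$. Properties (i) and (v) now give $\prob(W_n)\leq Cp_ne^{-cn}$ for some $c>0$. Thus $\prob(W_n)\to0$.

Suppose that $G_0(2t)$ and $G_{-l}(2t)$ both occur, with $1\leq l\leq p_n$. By Lemma~\ref{lemma:intensity}, either $R_{-l}\geq n$ or $e_{-l}$ is followed by at least $n/2$ zeros. These zeros precede $e_0=1$, so $W_n$ occurs in both cases. The second probability in the lemma is therefore at most
\[
\prob(G_0(2t)\cap W_n)\leq Ch^n\E\big[1_{W_n}\|\rho_0\|_\infty\lambda^{R_0/10}\big]=o(h^n).
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lemma:exponential}
Let $T$ be the first $l\geq1$ for which $\tilde G_l$ occurs. Let $\prob'$ be a probability measure with an $\cF_1$-measurable density with respect to $\prob$. Under $\prob'$ the variable $h^nT$ converges in distribution to an exponential variable with rate $\bar H$.
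\end{lemma}

\begin{proof}
By approximation in $L^1$ we may assume that the density is bounded. For $j\geq1$ both the density and the event $\{T\geq j-p_n\}$ are $\cF_j$-measurable. Lemmas~\ref{lemma:short} and \ref{lemma:intensity} give, uniformly in $j\geq1$,
\[
\prob'(T=j)=\prob'(\{T\geq j-p_n\}\cap G_j)+o(h^n)=h^n\E'\big[1_{\{T\geq j-p_n\}}H_j\big]+o(h^n).
\]
Fix $\tau>0$. Summing over $j$ gives, uniformly in $m\leq\tau h^{-n}$,
\[
\prob'(T\leq m)=h^n\E'\sum_{j=1}^{\min\{m,T+p_n\}}H_j+o(1).
\]
By the ergodic theorem
\[
h^n\max_{m\leq\tau h^{-n}}\bigg|\sum_{j=1}^m(H_j-\bar H)\bigg|\to0
\]
almost surely. This also holds in $L^1$, because the ergodic averages of $H_j$ are uniformly integrable. Since $p_nh^n\to0$ and $\E'\min\{m,T\}=\sum_{j=0}^{m-1}\prob'(T>j)$, we obtain
\[
\prob'(T>m)=1-h^n\bar H\sum_{j=0}^{m-1}\prob'(T>j)+o(1).
\]
The discrete Gronwall inequality gives $\prob'(T>m)=(1-h^n\bar H)^m+o(1)$ for $m\leq\tau h^{-n}$, which completes the proof.
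\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:generic} it suffices to treat $\cG$-admissible observables. Let $\prob'$ have density $R_1/\bar R$, and choose $i$ uniformly from $\{0,\dots,R_1-1\}$. By property (vi) the point $f^i(Z_0)$ then has distribution $\mu$. Let $\mathcal T$ be the first time at which its orbit lies in $U_t$.

For each fixed $\tau>0$ the following events have probability tending to one under $\prob$, and thus also under $\prob'$:
\begin{enumerate}[(a)]
\item For all $1\leq l\leq\tau h^{-n}$, the event $G_l$ occurs if and only if $\tilde G_l$ occurs. This follows from Lemma~\ref{lemma:short}.
\item No point $f^j(Z_l)$ with $0<j<R_{l+1}$ and $0\leq l\leq\tau h^{-n}+2n$ lies in $U_t$. This follows from \eqref{eq:nofolds}.
\item If $l_1$ is the first positive index with $e_{l_1}=1$, then none of $Z_0,\dots,Z_{l_1-1}$ lies in $U_t$. Indeed, $U_t$ shrinks to $z^*$, and almost surely no $Z_k$ equals $z^*$.
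\end{enumerate}
On these events, if $T\leq\tau h^{-n}$, then $\mathcal T=R_1+\dots+R_{T+k}-i$ for some $0\leq k\leq2n$. Since $\tau$ is arbitrary, Lemma~\ref{lemma:exponential} and the ergodic theorem give $h^n(\mathcal T-\bar RT)\to0$ in probability. Hence $h^n\mathcal T$ is asymptotically exponential with rate $\bar H/\bar R=\Theta(s)$. In other words,
\begin{equation}
\label{eq:twoparameter}
\lim_{n\to\infty}\mu\big(M_{\lfloor\tau h^{-n}\rfloor}\leq\phi^*-\beta^ns\big)=e^{-\tau\Theta(s)}
\quad\text{for all }\tau,s>0.
\end{equation}
The case $\tau=1$ is \eqref{eq:law}.

Both sides of \eqref{eq:twoparameter} are monotone in $\tau$ and $s$. The limit is continuous, and it tends to $1$ as $s\to0$ and to $0$ as $s\to\infty$. So the convergence is uniform in $1\leq\tau\leq1/h$ and $s>0$. Writing $N=\tau h^{-n}$ and using $\tau\Theta(s)=N\Theta(\beta^ns)$ gives \eqref{eq:merge}.

Finally, suppose that $c_N(M_N-d_N)$ has a nondegenerate limit. By \eqref{eq:twoparameter} and the convergence of types theorem, the distributions $e^{-\tau\Theta(-x)}$, $\tau>0$, all have the same type. They are therefore max-stable with right endpoint $0$, so $\Theta$ is a multiple of a power \cite{Resnick}. A positive periodic function $\nu$ allows this only if it is constant, which contradicts Lemma~\ref{lemma:nu}.
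\end{proof}

By Proposition~\ref{prop:tail}, the limit \eqref{eq:twoparameter} also holds for independent variables with the distribution of $\phi$. The last argument then shows that this distribution lies in no max-stable domain of attraction. Equivalently, its excesses over high thresholds have no generalized Pareto limit.

\section{Connections with dimension theory}

In this section we compare \eqref{eq:alpha} with the conjectured value \eqref{eq:conjecture}. Let $\chi_\mu$ be the positive Lyapunov exponent of $\mu$, so that the negative exponent is $\log b-\chi_\mu$. The entropy of an SRB measure equals $\chi_\mu$, and Young's formula \cite{Young} gives $\dim\mu=d_u+d_s$ with $d_u=1$ and
\[
d_s=\frac{\chi_\mu}{\chi_\mu+|\log b|},
\qquad\text{whereas}\qquad
\alpha-\frac12=\frac{\log\lambda}{\log\lambda+|\log b|}.
\]

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main} we have $\chi_\mu<\log\lambda$, and hence $\alpha>\frac12d_u+d_s$.
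\end{proposition}

\begin{proof}
Let $\epsilon=r+a$, which is positive and tends to zero as $a\to-2$. We have
\[
r^2-P(x)^2=(r^2-x^2)(x^2+\epsilon).
\]
The negative fixed point of $P$ is $1-r$, and $(1-r)^2=1-\epsilon$. Therefore $\lambda=2\sqrt{1-\epsilon}+O(b)$.

Give a tangent vector $(\dot x,\dot y)$ at $(x,y)\in Q$ the norm $\max\{|\dot x|/\sqrt{r^2-x^2},\,|\dot y|/\sqrt b\}$. In this norm
\[
\|Df(x,y)\|\leq\frac{2|x|}{\sqrt{x^2+\epsilon}}+C_a\sqrt b,
\]
where $C_a$ depends only on $a$. The first term is always at most $2$. If $|x|\leq\delta$ and $\epsilon\leq\delta^2$, then it is at most $2e^{-\epsilon/(4\delta^2)}$.

Proposition~\ref{prop:model}(i), (v), and (vi) give $\mu(|x|\leq\delta)\geq c\delta$ for $0<\delta\leq1/2$, with an absolute constant $c\in(0,1)$. Choose $\delta=c/4$. For $a$ close enough to $-2$ we have $\epsilon\leq\delta^2$, and then
\[
\chi_\mu\leq\int\log\|Df\|\,d\mu\leq\log2-\epsilon+C_a\sqrt b.
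\]
For small $b$ this is less than $\log\lambda=\log2+\frac12\log(1-\epsilon)+O(b)$.
\end{proof}

The dimension of $\mu$ reflects the expansion along typical orbits. The extremes are instead produced by orbits that have just spent a long time near $A$, which is why the two exponents differ. We do not compare $\alpha$ with the Hausdorff dimension of the set $\Lambda$, whose value is posed as an open question in \cite{Berger2}.

Theorem~\ref{thm:main} does not identify the exceptional observables, and it does not cover $b<0$. Nor does it cover H\'enon's parameters $a=-1.4$ and $b=0.3$, for which even the existence of an SRB measure is unproved. At those parameters \eqref{eq:alpha} would give $\alpha\approx0.85$, compared with approximately $0.76$ from \eqref{eq:conjecture}.

\appendix

\section{Strongly regular maps}
\label{sec:appendix}

We recall what we need from Berger's theory, in the formulation of \cite[Section 1]{Berger2}; the proofs are in \cite{Berger1}. We then deduce Proposition~\ref{prop:model}. In this appendix all constants are absolute.

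Let $L$ be the least integer for which $P^L(a)\in[1-r,r-1]$. This integer is called $M$ in \cite{Berger2}, and it tends to infinity as $a\to-2$. Arcs of $W^s(A)$ divide $Y$ into \emph{simple boxes}, two for each first return time $2,\dots,L$, and a thin \emph{central box} $Y_\square$ near $x=0$ with first return time $L+1$. The box $Y_-$ is simple.

A \emph{piece} $\pi$ of a flat stretched curve $S$ consists of an arc $S_\pi\subset S$ and an integer $n_\pi$, called its order. It is a \emph{puzzle piece} if $f^{n_\pi}(S_\pi)$ is a flat stretched curve. It is \emph{hyperbolic} if
\[
\|Df^{n_\pi}v\|\geq e^{\chi(n_\pi-j)}\|Df^jv\|
\quad\text{for all $v$ tangent to $S_\pi$ and }0\leq j\leq n_\pi.
\]
Every simple box cuts a hyperbolic puzzle piece out of every flat stretched curve. These pieces are called \emph{simple}, and the one in $Y_-$ is denoted by $\mathfrak s_-$.

\begin{theorem}[Berger]
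\label{thm:berger}
If $f$ is strongly regular, then there is a family $\cS$ of flat stretched curves, containing the arc $S_*$ of $W^u(A)$ that starts at $A$ and crosses $Y$, with the following properties.
\begin{enumerate}[(i)]
\item Up to a set of zero length, each $S\in\cS$ is partitioned into its simple pieces and its \emph{parabolic} pieces, which lie in $Y_\square$. Each such piece $\pi$ is hyperbolic, and $f^{n_\pi}(S_\pi)$ is contained in an associated curve $S^\pi\in\cS$. Pieces can thus be concatenated.
\item A concatenation that ends with a simple piece, and whose arc has more than one point, is a puzzle piece.
\item Each $S\in\cS$ has a \emph{common sequence} $\mathfrak a_1,\mathfrak a_2,\dots$ of puzzle pieces, each of which is simple or contained in $Y_\square$. Let $m_i$ be the sum of the orders of the first $i$ terms. The parabolic pieces of $S$ have orders $L+1+m_i$, with at most two pieces for each $i\geq0$. For $1\leq j\leq i$, the points of such a piece lie at time $L+1+m_{j-1}$ in the same simple or central box as $\mathfrak a_j$.
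\item Among $\mathfrak a_1,\dots,\mathfrak a_i$, the nonsimple terms have total order at most $e^{-\sqrt L}m_i$, and at most $1+(i+L)/24$ consecutive terms are equal to $\mathfrak s_-$.
\end{enumerate}
\end{theorem}

In (iv) we have rounded the coefficient $\log2/(12\log5)$ of \cite{Berger2} up to $1/24$. A \emph{prime} piece is a concatenation of $k\geq0$ parabolic pieces followed by one simple piece. Prime pieces are hyperbolic puzzle pieces. All sums over $\pi$ below run over the prime pieces of a curve $S\in\cS$.

\begin{lemma}
\label{lemma:prime}
The prime pieces partition $S$ up to a set of zero length, and $\sum_\pi e^{-\chi n_\pi/10}\leq C$. If $z\in S_\pi$, then at most $n_\pi/10+C$ consecutive points of $z,f(z),\dots,f^{n_\pi}(z)$ lie in $O$.
\end{lemma}

\begin{proof}
Each curve in $\cS$ has at most two simple or parabolic pieces of any given order, and parabolic pieces have order greater than $L$. For large $L$ we have $2\sum_{n>L}e^{-\chi n/10}\leq1/2$. By hyperbolicity, the concatenations of $k$ parabolic pieces thus have total length at most $C2^{-k}$. This proves the first claim. Likewise,
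\[
\sum_\pi e^{-\chi n_\pi/10}\leq\sum_{k\geq0}2^{-k}\cdot2\sum_{n\geq2}e^{-\chi n/10}\leq C.
\]

An orbit starting in a simple box has at most three points in $O$ up to and including its first return to $Y$. An orbit starting in $Y_\square$ avoids $O$ before its first return. So, apart from at most three points, a string of consecutive visits to $O$ falls within a single parabolic piece, say of order $n=L+1+m_i$, and starts no earlier than time $L+1$ in that piece.

Since $O\cap Y\subset Y_-$, every term $\mathfrak a_j$ that begins during the string equals $\mathfrak s_-$. The term in progress at the start of the string contributes at most three points if it is simple, and at most $e^{-\sqrt L}m_i$ points otherwise. By Theorem~\ref{thm:berger}(iv) and $i+L\leq n$, the length of the string is at most
\[
(i+L)/12+e^{-\sqrt L}m_i+C\leq n/10+C.
\qedhere
\]
\end{proof}

We do not assume that prime pieces have uniformly bounded distortion. Instead we control distortion on average, by an inequality of Lasota--Yorke type \cite{LY} for curves carrying densities, as in Dolgopyat's method of standard pairs \cite{Dolgopyat}.

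Let $S\in\cS$ be contained in $\Lambda$. Let $\psi_\pi:[0,1]\to[0,1]$ be the inverse of $f^{n_\pi}:S_\pi\to f^{n_\pi}(S_\pi)$, written in the coordinates $\omega$. Put $g_\pi=|\psi_\pi'|$ and $\mathcal L_\pi\rho=g_\pi\cdot(\rho\circ\psi_\pi)$. Denote the H\"older seminorm of exponent $\gamma$ by $|\cdot|_\gamma$.

\begin{lemma}
\label{lemma:LY}
There are absolute constants $\gamma,\kappa\in(0,1)$ such that every $\gamma$-H\"older probability density $\rho$ on $[0,1]$ satisfies
\[
\sum_\pi|\mathcal L_\pi\rho|_\gamma\leq\kappa|\rho|_\gamma+\frac{1-\kappa}{100}
\quad\text{and}\quad
\sum_\pi2^{2n_\pi/15}\|\mathcal L_\pi\rho\|_\infty\leq C\|\rho\|_\infty.
\]
\end{lemma}

\begin{proof}
Hyperbolicity gives $\|g_\pi\|_\infty\leq Ce^{-\chi n_\pi}$. Since $S$ is flat and the derivatives of $f$ are bounded on $Q$, the chain rule gives $\mathrm{Lip}(g_\pi)\leq C^{n_\pi}$. Hence for a small absolute constant $\gamma>0$ we have
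\[
|g_\pi|_\gamma\leq\|g_\pi\|_\infty^{1-\gamma}\,\mathrm{Lip}(g_\pi)^\gamma\leq Ce^{-9\chi n_\pi/10}.
\]
As $2^{2/15}=e^{8\chi/10}$, Lemma~\ref{lemma:prime} gives
\begin{equation}
\label{eq:sum}
\sum_\pi2^{2n_\pi/15}\big(\|g_\pi\|_\infty+|g_\pi|_\gamma\big)\leq C.
\end{equation}
This proves the second inequality.

Fix $N$ and let $(a,b)\to(-2,0)$. Eventually the prime pieces of order at most $N$ are just the simple ones, two of each order. The substitution $x=2\cos\vartheta$ turns $x^2-2$ into angle doubling. So for these pieces $g_\pi\to2^{-n_\pi}$ uniformly, also with respect to $S$. Their Lipschitz constants remain bounded, and hence $|g_\pi|_\gamma\to0$. By \eqref{eq:sum} the remaining pieces make a uniformly small contribution when $N$ is large. Since $\sum_{n\geq2}2\cdot2^{-n}=1$, it follows that
\[
\sum_\pi\|g_\pi\|_\infty^{1+\gamma}\leq4^{-\gamma}+o(1)
\quad\text{and}\quad
\sum_\pi|g_\pi|_\gamma=o(1).
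\]
The first inequality, with $\kappa=(1+4^{-\gamma})/2$, now follows from $\|\rho\|_\infty\leq1+|\rho|_\gamma$ and
\[
|\mathcal L_\pi\rho|_\gamma\leq\|g_\pi\|_\infty^{1+\gamma}|\rho|_\gamma+|g_\pi|_\gamma\|\rho\|_\infty.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Start with $S_0=S_*$ and $\rho_0=1$, and let $Z_0$ have distribution $d\omega$. If $\pi$ is the prime piece of $S_{k-1}$ containing $Z_{k-1}$, put
\[
R_k=n_\pi,\quad Z_k=f^{n_\pi}(Z_{k-1}),\quad S_k=f^{n_\pi}\big((S_{k-1})_\pi\big),\quad
\rho_k=\frac{\mathcal L_\pi\rho_{k-1}}{\int\mathcal L_\pi\rho_{k-1}\,d\omega}.
\]
Let $e_k=0$ if $\pi=\mathfrak s_-$, and $e_k=1$ otherwise. All curves $S_k$ lie in $W^u(A)$. Given the first $k$ pieces, the point $Z_k$ has density $\rho_k$ on $S_k$, and the next piece is $\pi$ with probability $\int\mathcal L_\pi\rho_k\,d\omega$. Lemma~\ref{lemma:LY} and induction give, for all $k\geq1$,
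\[
\E|\rho_k|_\gamma\leq1/100
\quad\text{and}\quad
\E\big[\|\rho_k\|_\infty2^{2R_k/15}\big]\leq C.
\]
In particular, $\prob(\min\rho_k<1/2)\leq1/50$. The arc of $\mathfrak s_-$ has $\omega$-length close to $1/4$, so $\prob(e_k=0)\leq1/3$. Hence $\prob(e_k=1,\ \min\rho_k\geq1/2)\geq1/2$.

Give the curves the $C^1$ topology, in which flat stretched curves form a compact set, and give the densities the uniform topology. By the bounds above, the laws of the shifts of our sequence are tight. A limit point of their Ces\`aro averages is stationary, and we extend it to all $k\in\mathbb{Z}$.

We check that the required properties pass to this limit. The conditional distribution in (i) does so because it is expressed by the identities
\[
\E[\Phi\,\varphi(Z_k)]=\E\bigg[\Phi\int_{S_k}\varphi\,\rho_k\,d\omega\bigg],
\]
where $\varphi$ is continuous and $\Phi$ is a bounded continuous function of finitely many of the variables generating $\cF_k$. The relation $Z_k=f^{R_k}(Z_{k-1})$, the inclusion in (ii), and the estimate in (ii) for $j\leq R_k$ are closed conditions. The estimate for larger $j$ follows by composition. Property (iv) holds by Lemma~\ref{lemma:prime}, and it is a closed condition because $O$ is open. Property (iii) passes to the limit since, by (i), the point $Z_{k-1}$ almost surely avoids the sides of $Y_-$. The moment bound, and the lower bound $1/2$ for the closed event in (v), persist by the portmanteau theorem.

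By (ii) each $Z_k$ is a function of $(S_j,R_j)_{j\in\mathbb{Z}}$. Up to null sets, the invariant $\sigma$-algebra of the sequence is therefore contained in every $\cF_k$. It follows that almost every ergodic component satisfies (i)--(iv). The components for which the event in (v) has probability at least $1/4$ have total weight at least $1/3$. Those for which the moment is at most $10C$ have total weight at least $9/10$. We choose a component with both properties.

For this component, the formula in (vi) defines an ergodic $f$-invariant probability measure. By (ii) it has a positive Lyapunov exponent, and since $b<1$ it also has a negative one. Again by (ii), the curves $f^j(S_0)$ lie in unstable manifolds, and by (i) the measure is a mixture of absolutely continuous measures on these curves. It is thus a hyperbolic ergodic SRB measure, and hence physical \cite{PS}. By uniqueness it equals $\mu$.
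\end{proof}

\end{document}
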